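# Which Error Exponents Survive Splitting a Bandit Experiment among Distributed Players?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $M$ players divide a budget of pulls, sample without communicating, and merge their data once to name the best arm. We ask which error exponents, as functions of the instance, can be attained in this way for every fixed $M$. For Bernoulli or unit-variance Gaussian arms and any family of instances, we give a necessary and sufficient single-letter condition.

For Gaussian arms we then measure the cost of splitting, in the worst case over families and numbers of arms. For centralized exponents bounded by $\rho$ times the squared minimum gap, the cost is a factor $1+2\sqrt{2\rho}+O(\rho)$ as $\rho\to0$. This expansion is sharp even among algorithms that have a positive exponent on every instance. With no bound on the exponent, and allowing known finite families, the worst-case cost is exactly 2. Majority voting therefore cannot be improved in general.

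## 1. INTRODUCTION

- A Web experiment is often served from several data centers. The cheapest way to coordinate them is to let each one run its own adaptive experiment and to combine the logs at the end.
- The manuscript [1] proposes such a scheme. Through a bound stated for an arbitrary identification algorithm, it argues that two players retain the centralized error exponent. This suggests a question: *which centralized guarantees remain attainable, however many players the budget is divided among?*
- Later work [3, 4] determined the speed-up of collaborative protocols up to logarithmic factors. With one exchange it is about $\sqrt M$ at constant error probability. That work leaves open what happens to the exponent as the budget grows, where majority voting already retains one half.
- We answer the question exactly for Bernoulli and unit-variance Gaussian arms (Theorem 1). In the Gaussian case, a guarantee can be split if and only if, under each prior in a certain class, the mean of some arm has large enough variance. One sampling rule serves all $M$. Any fixed number $M$ of identical players exceeds the condition by at most a factor $1+1/M$ (Theorem 2).
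- For Gaussian arms we find the worst-case price of splitting (Theorem 3). It is $1+2\sqrt{2\rho}+O(\rho)$ for exponents at most $\rho$ times the squared gap, and 2 in general. In particular, no final exchange makes two identical players as good as one centralized player for every algorithm and family. The hard examples use many arms.

## 2. PROBLEM SETUP

There are $K$ arms. Rewards are either Bernoulli with means in $I=(0,1)$, or Gaussian with variance one and means in $I=\mathbb R$. Write $p_x$ for the density with mean $x$, and $d(x,x')$ for the Kullback–Leibler divergence of $p_x$ from $p_{x'}$. For Bernoulli rewards, integrals are sums.

An *instance* is a vector $\mu\in I^K$ with a unique best arm. Its minimum gap is $\Delta(\mu)$. Fix a family $\Theta$ of instances, which may be the family of all instances. A *conflict* is a pair of instances in $\Theta$ with different best arms. An *allocation* $w$ is a probability vector on the arms, and
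$$D_w(x,\mu)=\sum_i w_i\,d(x_i,\mu_i),\qquad x\in I^K .$$

Each of $M$ players makes $T$ pulls, so the total budget is $n=MT$. A player chooses arms using its own observations and a random seed, which may be shared. At the end the players may broadcast everything, and an arm $J_n$ is selected. The error probability on $\mu$ is $e_n(\mu)$. The players are *identical* if they use the same sampling rule with independent seeds. The case $M=1$ is the centralized one.

A *profile* is any function $E:\Theta\to[0,\infty)$. It is *achievable by $M$ players* if some sequence of protocols, one for each $T$, satisfies
$$\liminf_{T\to\infty}-\tfrac1n\log e_n(\mu)\ge E(\mu)\qquad\text{for all }\mu\in\Theta .$$
Protocols may depend on $\Theta$ and $E$. We call $E$ **divisible** if it is achievable for every $M$.

## 3. BACKGROUND AND PREVIOUS RESULTS

### 3.1 Successive Elimination and Voting

The Successive Elimination (SE) algorithm of [1] is the Successive Rejects algorithm of [2]. Put $\overline{\log}K=\frac12+\sum_{i=2}^K\frac1i$. For Bernoulli arms with $\mu_1>\mu_2\ge\dots\ge\mu_K$, the exact exponent of SE is [5, 6]
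$$\min_{2\le j\le K}\frac{\Gamma_j}{j\,\overline{\log}K},\qquad \Gamma_j=\inf\Big\{\sum_{i\le j}d(x_i,\mu_i):x_1\le\min_{i\le j}x_i\Big\}.\tag{1}$$

If all players run a centralized algorithm with profile $E$ and vote, an error requires at least $\lceil M/2\rceil$ wrong votes. So $\frac{\lceil M/2\rceil}{M}E$ is achievable. Hillel et al. [3] add a stage in which each player resamples its own winner. Section 4.2.1 adapts this idea.

### 3.2 Exponents for a Single Player

For finite families, Nitinawarat et al. [7] found the best non-adaptive exponent and showed that adaptivity can beat it. Komiyama et al. [8] bound adaptive exponents by an oracle that chooses its allocation after seeing the empirical means. They characterize the optimum by a limit over many batches. Half of the oracle bound is always achievable [9].

Vijayan [10] expresses the centralized optimum for finite families as the value of a differential game, whose Hamiltonian is the quantity $\max_i\Psi_i$ below. He also derives centralized algorithms from Blackwell approachability [11], without a matching converse.

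Our sampling rule is likewise an approachability rule, based on exponential weights [12]. Lemma 1 extends the change of measure of [8] to several players. The new step is that independent players make the set of attainable likelihoods convex, which supplies the converse. Many-sensor limits without adaptive sampling go back to Tsitsiklis [13].

## 4. ALGORITHMS AND ANALYSIS

### 4.1 The Divisible Profiles

A *weighting* $s$ assigns to each conflict the numbers $s(\mu,\nu)=1-s(\nu,\mu)\in[0,1]$. These define a two-point prior with mass $s(\mu,\nu)$ on $\mu$. An *$s$-prior* is a finite mixture of these two-point priors. For such a prior $\lambda$, let
$$\Psi_i(\lambda)=-\log\int\prod_\mu p_{\mu_i}(y)^{\lambda(\mu)}\,dy=\min_{x\in I}\sum_\mu\lambda(\mu)\,d(x,\mu_i).\tag{2}$$
The two expressions agree because the product equals $e^{-\Psi_i(\lambda)}p_{\bar x}(y)$ for some $\bar x$ in the convex hull of the $\mu_i$, and the last sum equals $\Psi_i(\lambda)+d(x,\bar x)$. For Gaussian arms, $\Psi_i(\lambda)=\frac12\mathrm{Var}_\lambda(\mu_i)$.

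**Theorem 1** *For Bernoulli or unit-variance Gaussian arms, any family $\Theta$ and any profile $E$, the following are equivalent.*

*(a) $E$ is divisible.*

*(b) $E$ is achievable for infinitely many $M$.*

*(c) There are a weighting $s$ and allocations $w(x)$, $x\in I^K$, such that for every $x$ and every conflict, writing $s=s(\mu,\nu)$,*
$$s\,D_{w(x)}(x,\mu)+(1-s)\,D_{w(x)}(x,\nu)\ \ge\ sE(\mu)+(1-s)E(\nu).\tag{3}$$

*(d) There is a weighting $s$ such that every $s$-prior $\lambda$ satisfies*
$$\max_i\Psi_i(\lambda)\ \ge\ \sum_\mu\lambda(\mu)E(\mu).\tag{4}$$

*When these hold, identical players suffice. If $\Theta$ is also finite, there are $C$ and $T_0$, independent of $M$, such that for all $T\ge T_0$ they attain*
$$e_n(\mu)\le\exp\big(-nE(\mu)+Cn/\sqrt T\big).\tag{5}$$

**Theorem 2** *In the same setting, if $M$ identical players achieve $E$, then $\frac M{M+1}E$ is divisible.*

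For finite $\Theta$ the protocol is as follows. For a conflict $e=\{\mu,\nu\}$ with $s=s(\mu,\nu)$, put
$$f_e(i,y)=\big(p_{\mu_i}(y)e^{E(\mu)}\big)^{s}\big(p_{\nu_i}(y)e^{E(\nu)}\big)^{1-s}.$$
Let $\eta=T^{-1/2}$. Each player acts independently:

- It maintains $F_e$, the product of $f_e(\text{arm},\text{reward})$ over its pulls so far.
- It mixes the two-point priors with weights $\pi_e\propto F_e^{\eta}$, obtaining a prior $\lambda$.
- It pulls an arm that maximizes $\Psi_i(\lambda)$, breaking ties by index.
- After $T$ pulls, it broadcasts its pull count and reward sum for each arm.

The decision is the best arm of an instance $\mu$ that maximizes $L(\mu)e^{nE(\mu)}$, where $L$ is the likelihood of all $n$ rewards.

#### 4.1.1 Error Probability Analysis

We prove that (d) implies (a), together with (5).

*Finite families.* Suppose there are $N\ge1$ conflicts, since otherwise there is nothing to prove. For one player, let $\Phi_t=(\sum_eF_e^\eta)^{1/\eta}$ after $t$ pulls. Then $\Phi_0=N^{1/\eta}$ and $F_e\le\Phi_t$.

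As $e$ varies, $\log f_e(i,y)$ ranges over an interval of length at most $b(1+|y|)$, where $b$ depends only on $\Theta$ and $E$. If the next pull is arm $i$ with reward $y$, Hoeffding's lemma gives
$$\frac{\Phi_{t+1}}{\Phi_t}=\Big(\sum_e\pi_ef_e(i,y)^\eta\Big)^{1/\eta}\le e^{\eta b^2(1+|y|)^2/8}\prod_ef_e(i,y)^{\pi_e}.$$
By (2) and (4), the last product equals
$$\exp\Big(\sum_\mu\lambda(\mu)E(\mu)-\Psi_i(\lambda)\Big)\,p_{\bar x}(y)\le p_{\bar x}(y),$$
where $\bar x$ lies in a fixed compact set.

For a small enough $\eta_0$, the integral of $e^{\eta_0b^2(1+|y|)^2/8}p_{\bar x}(y)$ is bounded on that set. Jensen's inequality then gives $\int\Phi_{t+1}\,dy\le e^{C_1\eta}\Phi_t$ for $\eta\le\eta_0$. The sampling rule is deterministic, so we can integrate out the rewards one at a time, last first. At time $T$ this yields
$$\int F_e\,dy_1\cdots dy_T\le N^{1/\eta}e^{C_1\eta T}=e^{(\log N+C_1)\sqrt T}.\tag{6}$$

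An error on $\mu$ requires a conflict $e=\{\mu,\nu\}$ with $L(\nu)e^{nE(\nu)}\ge L(\mu)e^{nE(\mu)}$. On that event,
$$L(\mu)e^{nE(\mu)}\le\big(L(\mu)e^{nE(\mu)}\big)^s\big(L(\nu)e^{nE(\nu)}\big)^{1-s}=\prod_{m=1}^MF_e^{(m)},$$
where $F_e^{(m)}$ is the final value held by player $m$. The integral of the right side factors over the players. Applying (6) and summing over $\nu$ proves (5).

*Arbitrary families.* Choose $\mu^1,\mu^2,\ldots\in\Theta$ so that the points $(\mu^j,E(\mu^j))$ are dense in the graph of $E$. Run the protocol on $\{\mu^1,\dots,\mu^{k}\}$, with $k=k(T)\to\infty$ so slowly that (5) applies and its last term is $o(n)$. This achieves $E(\mu^j)$ for every $j$.

Fix $\mu\in\Theta$ and $\delta\in(0,1)$. If $\mu^j$ has the same best arm as $\mu$, Hölder's inequality gives
$$e_n(\mu)\le e_n(\mu^j)^{1-\delta}\chi_j^{\,n\delta},\qquad \chi_j=\max_i\int p_{\mu_i}^{1/\delta}\,p_{\mu^j_i}^{1-1/\delta}.$$
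Take indices $j$ along which $(\mu^j,E(\mu^j))\to(\mu,E(\mu))$. Then the best arms eventually agree and $\chi_j\to1$. The exponent on $\mu$ is therefore at least $(1-\delta)E(\mu)$ for every $\delta$. ∎

#### 4.1.2 Converse

We let each player face a different vector of means.

**Lemma 1** *Suppose that $M$ players achieve $E$, and let $X\subset I^K$ be finite. There are allocations $w^m(x)$, for $m\le M$ and $x\in X$, with the following property. For all $x^1,\dots,x^M\in X$ and every conflict $\{\mu,\nu\}$, at least one $\theta\in\{\mu,\nu\}$ satisfies*
$$\frac1M\sum_mD_{w^m(x^m)}(x^m,\theta)\ge E(\theta).\tag{7}$$
*For identical players, $w^m$ can be taken independent of $m$.*

*Proof.* On one probability space, draw the seeds and run each player once against each $x\in X$, with independent rewards. Let $W^m(x)$ be the vector of its pull fractions. The array $W$ takes values in a compact set, so it converges in law along a subsequence of budgets.

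Let $w$ be a point in the support of the limit law. For identical players the rows $W^m$ are i.i.d., so we may choose $w$ with equal rows. For each $\delta>0$ there is $c>0$ such that $\|W-w\|_\infty<\delta$ has probability at least $c$ for all large budgets in the subsequence.

Fix $x^1,\dots,x^M$ and a conflict. Let $Q$ be the law of the experiment in which player $m$ faces $x^m$, and let $P_\theta$ be its law when all players face $\theta$. Under $Q$,
$$\log\frac{dQ}{dP_\theta}-T\sum_mD_{W^m(x^m)}(x^m,\theta)$$
is a sum of $n$ martingale differences with bounded variance. It is thus at most $\delta n$ with probability tending to one.

The decision is always wrong for $\mu$ or for $\nu$. Hence, for one $\theta\in\{\mu,\nu\}$ and infinitely many budgets, the following event has $Q$-probability at least $c/3$: the decision is wrong for $\theta$, and $\frac1n\log\frac{dQ}{dP_\theta}$ is at most the left side of (7) plus $O(\delta)$. Changing measure shows that $E(\theta)$ is at most the left side of (7) plus $O(\delta)$. Let $\delta\to0$ along a sequence on which $\theta$ is constant. ∎

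*Proof that (b) implies (c).* Fix a finite $X$. Along a subsequence of the values of $M$ in (b), the averages $\frac1M\sum_mw^m(x)$ converge to allocations $w(x)$. For a conflict, put
$$v(x)=\big(D_{w(x)}(x,\mu),\,D_{w(x)}(x,\nu)\big),\qquad O=\{y\in\mathbb R^2:y_1<E(\mu),\ y_2<E(\nu)\}.$$

Suppose that a convex combination $\sum_xq(x)v(x)$ lies in $O$. Draw $x^1,\dots,x^M$ independently from $q$. The pair of left sides in (7) has mean tending to that combination and variance $O(1/M)$. Since $O$ is open, the pair lies in $O$ for some draw when $M$ is large. This contradicts Lemma 1.

So the convex hull of $v(X)$ misses $O$. A separating line has a nonnegative normal $(s,1-s)$, which gives (3) for all $x\in X$.

Thus every finite set of the inequalities (3) can be satisfied. Each is a closed condition on $(s,w)$ in a product of compact sets. By Tychonoff's theorem, all of them can be satisfied at once. ∎

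*Proof that (c) implies (d).* Given an $s$-prior $\lambda$, let $x_i$ attain the minimum in (2). Average (3) at this $x$ with the mixture weights of $\lambda$. The result is $\sum_iw_i(x)\Psi_i(\lambda)\ge\sum_\mu\lambda(\mu)E(\mu)$, which implies (4). Since (a) trivially implies (b), Theorem 1 follows. ∎

*Proof of Theorem 2.* Define $v$ and $O$ as above, using the common allocations of Lemma 1. Suppose that the convex hull of $v(X)$ meets $\frac M{M+1}O$. Moving in direction $(-1,-1)$ to the boundary of this polygon, we find $x,x'\in X$ and $t\in[0,1)$ with
$$t\,v(x)+(1-t)\,v(x')\in\tfrac M{M+1}O.$$
Give $x$ to $k=\lfloor(M+1)t\rfloor$ players and $x'$ to the rest. We have $k\le(M+1)t$ and $M-k\le(M+1)(1-t)$, and $v$ is nonnegative. So the average of $v$ over the players lies in $O$, contradicting Lemma 1. Separation and compactness now give (c) for $\frac M{M+1}E$. ∎

#### 4.1.3 Numerical Evaluation

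Take the benchmark of [1], with one good arm of mean $a$ and $K-1$ bad arms of mean $b<a$. Assume that $a$ and $b$ are known, so $\Theta$ has $K$ members. Let $\phi(t)=-\log\int p_a^tp_b^{1-t}$, which is concave.

With $s\equiv\frac12$, the largest mass of an $s$-prior lies in $[\frac1K,\frac12]$. Moreover, $\Psi_i(\lambda)$ is $\phi$ of the mass on the instance whose good arm is $i$. By (4), the constant profile $\min\{\phi(1/K),\phi(1/2)\}$ is divisible. For Gaussian arms it equals
$$\frac{K-1}{2K^2}(a-b)^2.\tag{8}$$

For Bernoulli arms with $a=0.5$, $b=0.4$ and $K=20$, it is about $9.57\cdot10^{-4}$. Centralized SE, which does not use the known means, has exponent $\phi(1/20)/\overline{\log}\,20\approx3.09\cdot10^{-4}$ by (1).

### 4.2 The Price of Splitting

From now on the arms are Gaussian. Let $P(\rho)$ be the infimum of the numbers $P$ with the following property: for all $K$ and $\Theta$, if one player achieves a profile $E\le\rho\Delta^2$, then $E/P$ is divisible. Define $P_+(\rho)$ in the same way, but only for profiles that are defined and positive on all instances. Clearly $P_+\le P$, and voting gives $P\le2$.

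**Theorem 3** *For unit-variance Gaussian arms and $0<\rho\le\frac14$,*
$$1+2\sqrt{2\rho(1-2\rho)}\ \le\ P(\rho)\ \le\ \big(1+\sqrt{2\rho}\big)^2 .$$
*For $0<\rho<\frac1{10}$, also $P_+(\rho)\ge\big(\sqrt{2\rho}+\sqrt{1-10\rho}\big)^2$.*

*In particular, both prices are $1+2\sqrt{2\rho}+O(\rho)$ as $\rho\to0$. Moreover $P(\frac14)=2$ and $P_+(\frac1{60})\ge\frac65$.*

**Corollary 1** *Consider the largest fraction of a centralized profile that $M$ identical players can guarantee for all Gaussian families. For odd $M$ it is exactly $\frac{M+1}{2M}$, and majority voting attains it. For $M=2$ it is at most $\frac34$.*

*Proof.* If a fraction $\gamma$ can always be guaranteed, Theorem 2 and $P(\frac14)=2$ give $\gamma\frac M{M+1}\le\frac12$. The voting bound is in Section 3.1. ∎

#### 4.2.1 Upper Bound on the Price

Let one player achieve $E\le\rho\Delta^2$. Apply Lemma 1 with $M=1$ and $X=\{x\}$. The instances that violate (7) must share a best arm. So for each $x$ there are an allocation $w(x)$ and an arm $J(x)$ such that
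$$D_{w(x)}(x,\mu)\ge E(\mu)\quad\text{whenever the best arm of }\mu\text{ is not }J(x).\tag{9}$$

Put $c=\sqrt{2\rho}$ and $\varepsilon=c/(1+c)$. Let $w'(x)$ be $(1-\varepsilon)w(x)$ plus mass $\varepsilon$ on arm $J(x)$. We verify (3) for $w'$ and the profile $(1-\varepsilon)^2E=E/(1+c)^2$.

Take a conflict $\{\mu,\nu\}$ with best arms $a$ and $b$ respectively. If $E$ vanishes on one of the two instances, put all the weight on that one. Otherwise let $\delta_i=|\mu_i-\nu_i|$ and $S=\delta_a+\delta_b$. Then
$$S\ge(\mu_a-\mu_b)+(\nu_b-\nu_a)\ge\Delta(\mu)+\Delta(\nu),$$
so $E(\mu)+E(\nu)\le\rho S^2$. By symmetry, assume that $p=\delta_a/S\le\frac12$. Set
$$t=\frac{\varepsilon}{c+(1-p)^2}.$$
Since $(1+c)(c+\frac14)\ge2c$, we have $0<t\le\frac12$.

Choose $s$ so that $sE(\mu)=tV$, where $V=sE(\mu)+(1-s)E(\nu)$. Then
$$\frac{s(1-s)}V=\frac{t(1-t)}{tE(\nu)+(1-t)E(\mu)}\ge\frac t{\rho S^2}.$$
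Whatever $x$ is, the added mass on arm $i=J(x)$ contributes to the left side of (3) at least
$$\tfrac12\varepsilon s(1-s)\delta_i^2\ge(1-\varepsilon)V\cdot\frac tc\Big(\frac{\delta_i}S\Big)^2 .$$

Combine this with (9). After division by $(1-\varepsilon)V$, the left side of (3) is at least:

- $1$, if $J(x)\notin\{a,b\}$;
- $t+t(1-p)^2/c=\varepsilon/c=1-\varepsilon$, if $J(x)=b$;
- $1-t+tp^2/c$, if $J(x)=a$.

The last quantity is at least $1-\varepsilon$ exactly when $c-p^2\le c^2+c(1-p)^2$. This rearranges to $(c-p)^2+cp^2\ge0$. So (3) holds in all cases, and Theorem 1 completes the proof. ∎

The argument uses only (9) and $E\le\rho\Delta^2$. Condition (9) is the oracle condition of [8, 9], after taking limits at vectors $x$ with ties. For small $\rho$, the argument therefore improves the factor 2 in [9] to $(1+\sqrt{2\rho})^2$, even with distributed players.

#### 4.2.2 A Hard Family

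The family forces two tasks on a player: searching for a better arm and confirming the current one. A centralized player does them in sequence. Distributed players do not know which task the others are performing.

Put $\kappa=2\rho$. Let $\beta=1-\kappa$ for the bound on $P$, and $\beta=1-5\kappa$ for the bound on $P_+$. Fix an integer $r\ge2$, take $\tau>0$ small, and let $q=\lceil\beta/(\kappa\tau^2)\rceil$. Below, $o(1)$ refers to $\tau\to0$ with $r$ and $\rho$ fixed.

Build a tree of depth $r$ in which each internal node has $q$ groups of $r$ children. Every node has an *own arm*, and every group has a *signal arm*. Let $h_0=0$ and $h_{k+1}=h_k+\tau^k$. Each node $v$ defines an instance $\mu^v$ through its path from the root, endpoints included:

- The own arm of a node of depth $j$ on the path has mean $h_{j+1}$.
- The own arm of a node off the path has mean $h_j$, where $j$ is the depth of its last common ancestor with $v$.
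- The signal arm of a group at depth $k$ has mean $-1+\tau^{k-1}$ if the path passes through the group, and $-1$ otherwise.

If $v$ has depth $m$, its own arm is the best arm of $\mu^v$ and the gap is $\tau^m$. Define the profile
$$E^\circ(\mu^v)=E_m:=\kappa\tau^{2m}/2=\rho\,\Delta(\mu^v)^2.$$

**Lemma 2** *If $\gamma E^\circ$ is divisible, then $\gamma\le(1+\tau)^2(1+2/r)\big/(\sqrt\kappa+\sqrt\beta)^2$.*

*Proof.* Take $s$ and $w$ from Theorem 1(c), and write $w^u=w(\mu^u)$. Let $v$, of depth $k$, be a child of $u$. Let $A_v$ consist of the own arms in the subtree of $v$ and the signal arm of the group containing $v$. The instances $\mu^u$ and $\mu^v$ differ only on $A_v$, and by at most $(1+\tau)\tau^{k-1}$ on each arm.

With $s=s(\mu^u,\mu^v)$, put
$$t_v=\frac{sE_{k-1}}{sE_{k-1}+(1-s)E_k},\qquad \gamma'=\frac{\gamma}{(1+\tau)^2}.$$
Inequality (3) at $x=\mu^u$ and at $x=\mu^v$ gives, respectively,
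$$(1-t_v)\,w^u(A_v)\ge\gamma'\kappa\tau^2,\qquad t_v\,w^v(A_v)\ge\gamma'\kappa .$$

Let $\sigma_u$ be the mass that $w^u$ puts on the signal arms of the groups of children of $u$, with $\sigma_u=0$ at leaves. Then $w^v(A_v)\le1-\sigma_v$. Also, the sum of $w^u(A_v)$ over the $qr$ children of $u$ is at most $r\sigma_u+1$. Since $q\kappa\tau^2\ge\beta$, some child $v$ satisfies
$$(1-t_v)(\sigma_u+1/r)\ge\gamma'\beta,\qquad t_v(1-\sigma_v)\ge\gamma'\kappa .$$

Follow such children from the root to a leaf. As $\sigma\in[0,1]$, one of the $r$ steps has $\sigma_u-\sigma_v\le1/r$. At that step, Cauchy–Schwarz gives
$$\sqrt{\gamma'}\,(\sqrt\beta+\sqrt\kappa)\le\sqrt{\sigma_u+1/r+1-\sigma_v}\le\sqrt{1+2/r}.\qquad∎$$

#### 4.2.3 Error Probability Analysis for One Player

We show that a centralized player achieves $(1-o(1))E^\circ$. Each stage uses fresh pulls, and budgets are rounded down.

Let $u$ have depth $k-1$. A *scan of $u$ with share $b\le\beta$* applies the one-player protocol of Section 4.1.3 twice. First it spends $bn$ pulls on the $q$ signal arms to choose a group of children of $u$. Then it spends $\tau n$ pulls on the $r$ own arms of that group to choose a child.

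Suppose that the true path passes through a child of $u$. Then the first problem has known means with gap $\tau^{k-1}$. Given the correct group, the second has known means with a larger gap. By (8), the scan misses that child with exponent at least
$$\min\Big\{b\,\frac{q-1}{2q^2},\ \tau\,\frac{r-1}{2r^2}\Big\}\tau^{2k-2}=(1-o(1))\,\frac b\beta\,E_k.\tag{10}$$

The algorithm starts at the root:

- At a node $u$ of depth $k-1<r$, scan with share $\tau$. Pull the own arm of the returned child $\tau n$ times.
- If its average is at least $h_{k-1}+\tau^{k-1}/2$, move to that child and repeat, stopping at a leaf.
- Otherwise, scan $u$ with share $\beta-(3r+2)\tau$, move to the returned child, and stop.
- Let $z$ be the last node reached. Pull its own arm $\kappa n$ times, with average $Y$. Output the own arm of the deepest node on the path to $z$ whose depth $j$ satisfies $Y\ge h_j-\tau^j$. If there is none, output the root's own arm.

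This uses at most $(\beta-\tau+\kappa)n$ pulls.

Let the truth be $\mu^v$, with $v$ of depth $m$. Consider a step $k\le m$ that starts on the true path. The tested child has mean $h_{k+1}$ if it is on the path, and $h_{k-1}$ otherwise. So the threshold test errs with exponent at least $\tau^{2k-1}/8$, which exceeds $E_m$ for small $\tau$.

For $k<m$, the short scan fails with exponent at least $(1-o(1))\tau E_k/\beta$ by (10). This also exceeds $E_m$, because $E_m\le\tau^2E_k$.

For $k=m$, if the test does not err, then either $v$ is accepted or the long scan runs. By (10), the long scan finds $v$ except with exponent $(1-o(1))E_m$. Later steps only descend. Thus $z$ lies in the subtree of $v$, except with exponent $(1-o(1))E_m$.

In that case the own arm of $z$ has mean $h_{m+1}$ if $z=v$, and $h_m$ otherwise. The thresholds $h_j-\tau^j$ increase with $j$, so a wrong output requires one of two events:

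- $Y<h_m-\tau^m$, which has exponent at least $E_m$;
- $z\ne v$ and $Y\ge h_m+(1-\tau)\tau^m$, which has exponent at least $(1-\tau)^2E_m$.

Hence $(1-o(1))E^\circ$ is achieved. Take $\beta=1-\kappa$, apply Lemma 2, and let $\tau\to0$ and then $r\to\infty$. This gives
$$P(\rho)\ge(\sqrt\kappa+\sqrt{1-\kappa})^2=1+2\sqrt{2\rho(1-2\rho)}.$$

For $P_+$, take $\beta=1-5\kappa$, which leaves $(\tau+4\kappa)n$ pulls. Spend $\tau n$ of them uniformly on all arms, and take the empirical best as a second candidate. If the two candidates differ, pull each $2\kappa n$ times and output the one with the larger fresh average.

On any instance $\mu$, if either candidate is the best arm, this comparison errs with exponent at least $\kappa\Delta(\mu)^2/2$. The algorithm therefore retains $(1-o(1))E^\circ$ on the tree family. It also has a positive exponent on every instance, because uniform sampling does.

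The minimum of its exponent and $\rho\Delta^2$ is an admissible profile in the definition of $P_+$. Restricting this profile to the tree family and applying Lemma 2 gives $P_+(\rho)\ge(\sqrt\kappa+\sqrt{1-5\kappa})^2$. This completes the proof of Theorem 3. ∎

## 5. CONCLUDING REMARKS

For Bernoulli and unit-variance Gaussian arms, condition (4) describes exactly which guarantees survive arbitrary splitting. In the Gaussian case, splitting is nearly free when the exponent is small compared with the squared gap, and it can cost a full factor of 2 otherwise.

Our protocol keeps one weight per conflict, so we claim no computational efficiency for large families. We have not determined the worst price among algorithms with a positive exponent on every Gaussian instance; it lies between $6/5$ and 2. The exact achievable profiles for a fixed number of players also remain open.
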